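# One Label per Class: The Exact Minimax Risk of Imbalanced Transductive Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can a rare class be recovered from a graph and a few labeled nodes? We answer this question exactly, with no random graph model and no assumption on the other classes. Suppose a fraction $h$ of the edge endpoints in the class lead back into it, the class has internal spectral gap $\gamma$, and the imbalance ratio is $\rho$. For every fixed number of labels, at least one of them in the class, the minimax squared error relative to the size of the class is

$$\min\Big\{\frac{1-h}{\gamma},\ \frac{\rho}{1+\rho}\Big\}.$$

Arbitrarily rare classes are therefore learnable from boundedly many labels exactly when $h+\gamma>1$. This range includes heterophilic classes. The value $(1-h)/\gamma$ is attained by cosine similarity to a single labeled node in a contrastive embedding, and we approach it in nearly linear time.

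## 1 Introduction

In many node classification tasks, the important class is small and has very few labels. Most of its edges may also lead to other classes. Pseudo-labeling tries to compensate by adding predicted members of the class to the training set. This can work only if the graph and the few true labels carry enough information about the class.

Teimuri et al. (2025) proposed analyzing this situation one class at a time. Their risk bound for graph convolutional networks has a separate term for each class, involving its label count and its maximum degree. The minority term dominates, which motivates their pseudo-labeling algorithm, UPL. They leave multi-class and heterophilic graphs to future theory.

A generalization bound compares test error with training error. It does not say when a small test error is attainable, or whether pseudo-labels will be correct. We ask for the best error on a class that can be guaranteed from that class's own topology. The difficulty is that the rest of the graph is arbitrary and may be far larger than the class. An objective averaged over the graph can then ignore the class at almost no cost.

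Our contributions are the following.

- We determine the minimax class-wise risk exactly, for all values of homophily, connectivity and imbalance (Theorem 4.7). One labeled node attains it.
- We show that, in the worst case, even polynomially many labels improve this risk by at most a constant factor (Proposition 4.8).
- We give a pseudo-labeling algorithm whose guarantees do not depend on the imbalance ratio or the number of classes (Corollary 5.1). A nearly linear time version comes within any fixed additive error of the same risk bound (Theorem 5.2).

## 2 Related works

**Imbalanced node classification:** Transductive generalization bounds for graph networks appear in Esser et al. (2021) and, class by class, in Teimuri et al. (2025). Wang et al. (2026) study how propagation dilutes minority information. Sharp thresholds are known for stochastic block models (Kanade et al., 2014; Caltagirone et al., 2016; Baranwal, 2026). Our graph is arbitrary.

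**Recovering a class from one seed:** The closest results come from local clustering. Building on Andersen et al. (2006), Allen-Zhu et al. (2013) recover a class $S$ from one random seed with relative error $O((1-h)\log \mathrm{vol}(S)/\lambda)$, where $\lambda$ is the gap of the induced subgraph. The flow methods of Orecchia and Zhu (2014) and Wang et al. (2017) also need logarithmic separation between internal and external connectivity. These guarantees require $h\to1$ as a sparse class grows. We remove the logarithm and find the optimal constant. Their algorithms are strongly local, whereas ours reads the whole graph.

Makarychev et al. (2012) use semidefinite programming to find a small sparse cut when a planted set is an expander whose gap is a large constant multiple of $1-h$. That condition excludes heterophilic classes.

**Spectral clustering and self-training:** The guarantees of Peng et al. (2015), Sinop (2016), Gluch et al. (2021) and Macgregor and Sun (2022) assume that the whole graph is well clustered. Wei et al. (2021) analyze self-training when classes expand and most points have no neighbor in another class.

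**Techniques:** Our objective is the spectral contrastive loss of HaoChen et al. (2021) with two changes: unit-length embeddings and a logarithm on the edge terms. The use of logarithms to protect every group of agents goes back to Eisenberg and Gale (1959). Passing from edge correlations to global correlations on an expander follows Arora et al. (2008). The noisy cube is a standard hard instance (Khot and Vishnoi, 2005). Our solver borrows thresholded steps from Allen-Zhu et al. (2016) and sketched matrix functions from Arora and Kale (2007).

## 3 Preliminaries

**Notations:** A graph $G$ has $N$ nodes $V$, edges $E$, and a symmetric nonnegative weight matrix $A$. Loops are allowed. The degrees $d_v=\sum_uA_{uv}$ are positive and $D=\mathrm{diag}(d_v)$. Sums over $u,v$ run over ordered pairs, and terms with $A_{uv}=0$ are omitted from sums weighted by $A$. We write $\mathrm{vol}(S)=\sum_{v\in S}d_v$.

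**Homophily and connectivity:** A class is a nonempty proper subset $S\subset V$. Its node distribution is $\pi_S(v)=d_v/\mathrm{vol}(S)$. Its internal edge distribution $\mu_S$ is proportional to $A_{uv}$ on $S\times S$. Its *homophily* is

$$h(S)=\frac{1}{\mathrm{vol}(S)}\sum_{u,v\in S}A_{uv}.$$

Its *connectivity* $\gamma(S)$ is the largest $\gamma\in[0,1]$ such that

$$\mathbb E_{(u,v)\sim\mu_S}(x_u-x_v)^2\ \ge\ \gamma\,\mathbb E_{(u,v)\sim\pi_S\otimes\pi_S}(x_u-x_v)^2\qquad\text{for all }x\in\mathbb R^S. \tag{1}$$

If all nodes of $S$ keep the same fraction of their edges inside $S$, this is the spectral gap of the induced random walk, capped at 1.

**Labeled samples:** The learner sees $G$, $m_1\ge1$ independent nodes from $\pi_S$, and $m_0\ge0$ independent nodes from $\pi_{V\setminus S}$. It is given no node features.

**Class-wise risk:** The learner outputs a score $\psi:V\to\mathbb R$. Its risk is

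$$R(\psi,S)=\frac1{\mathrm{vol}(S)}\sum_{v\in V}d_v\big(\psi(v)-\mathbf 1_S(v)\big)^2 .$$

Errors anywhere in the graph are measured against the size of $S$. Never predicting the class has risk 1. For hard predictions we also use

$$\mathrm{F1}(\hat S,S)=\frac{2\,\mathrm{vol}(\hat S\cap S)}{\mathrm{vol}(\hat S)+\mathrm{vol}(S)}.$$

**Loss function:** For $\nu>0$, define the *log-contrastive loss*

$$\mathcal L_\nu(Y)=-\sum_{u,v}A_{uv}\log Y_{uv}+\frac\nu2\sum_{u,v}d_ud_vY_{uv}^2 \tag{2}$$

on matrices $Y\succeq0$ with unit diagonal. Its value is $+\infty$ if $Y_{uv}\le0$ on an edge. The loss is strictly convex and lower semicontinuous on a compact convex set, and it is finite at the all-ones matrix. It therefore has a unique minimizer $Y^\nu$, which does not depend on any label.

## 4 The Minimax Risk of Imbalanced Transductive Node Classification

This section derives matching upper and lower bounds on the class-wise risk. The proofs are in Appendix A. Fix $h,\gamma\in(0,1]$ and $\rho>0$, all known to the learner.

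**Assumption 4.1** (Homophily). $h(S)\ge h$.

**Assumption 4.2** (Connectivity). $\gamma(S)\ge\gamma$.

**Assumption 4.3** (Imbalance ratio). $\mathrm{vol}(V\setminus S)=\rho\,\mathrm{vol}(S)$.

Let $\mathcal F(G)$ be the family of classes satisfying all three assumptions. Each has volume $\tau=\mathrm{vol}(V)/(1+\rho)$. Put

$$\kappa=\frac{1-h}{\gamma},\qquad R^*_{m_1,m_0}=\sup_{G:\,\mathcal F(G)\neq\emptyset}\ \inf_{\text{learners}}\ \max_{S\in\mathcal F(G)}\mathbb E\,R(\psi,S).$$

The infimum includes randomized learners with unlimited running time.

We first show that the minimizer of (2) satisfies a separate inequality for every set of nodes, however small.

**Proposition 4.4.** For every $\nu>0$ and every $S\subseteq V$, the matrix $Y=Y^\nu$ satisfies

$$\sum_{u,v\in S}\frac{A_{uv}}{Y_{uv}}\le\mathrm{vol}(S)+\nu\Big(\sum_{u,v\in S}d_ud_vY_{uv}-\sum_{u\in S,\,v\in V}d_ud_vY_{uv}^2\Big).$$

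This inequality controls the score $\psi(v)=Y^\nu_{uv}$ obtained from one labeled node $u$.

**Proposition 4.5.** Let $S$ satisfy Assumptions 4.1 and 4.2, and let $0<\nu\le\gamma/(h\,\mathrm{vol}(S))$. Then

$$\mathbb E_{u\sim\pi_S}R(Y^\nu_{u\cdot},S)\le\frac{1-h}{\nu h\,\mathrm{vol}(S)} .$$

In particular, $\nu=\gamma/(h\tau)$ gives expected risk at most $\kappa$ for every $S\in\mathcal F(G)$.

Next we give the lower bound.

**Proposition 4.6.** Let $h<1$ and $p=\max\{1-\kappa,\,1/(1+\rho)\}$. For all $m_1,m_0$ and $\varepsilon>0$, there are a graph $G$ and a distribution on $\mathcal F(G)$ under which every learner has

$$\mathbb E\,R(\psi,S)\ge1-p-\varepsilon\qquad\text{and}\qquad\mathbb E\,\mathrm{F1}(\hat S,S)\le\frac{2p}{1+p}+\varepsilon .$$

Propositions 4.5 and 4.6 together give the main result.

**Theorem 4.7.** For all $h,\gamma\in(0,1]$, $\rho>0$, $m_1\ge1$ and $m_0\ge0$,

$$R^*_{m_1,m_0}=\min\Big\{\frac{1-h}{\gamma},\ \frac\rho{1+\rho}\Big\}.$$

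The graphs in Proposition 4.6 resist order $\log\log N$ labels. A second construction resists many more, at the price of a constant factor.

**Proposition 4.8.** Fix a rational $h<1$ and $\gamma=1/n$ with $n$ a positive integer. There are graphs with $N\to\infty$, and random classes satisfying Assumptions 4.1–4.3 with $\rho=h^{-n}-1$, on which every learner with $m_1+m_0=o(N^\gamma)$ labels has

$$\mathbb E\,R(\psi,S)\ge1-h^{1/\gamma}-o(1)\ge(1-e^{-1})\min\{1,\kappa\}-o(1).$$

**Imbalance and label counts:** The term $\rho/(1+\rho)$ is the risk of the best constant score. Once $\kappa$ is below it, further imbalance has no effect on the minimax risk. Additional labels may help on a particular graph, but no fixed number of them improves the worst case.

**Heterophily:** As $\rho\to\infty$, the minimax risk stays below 1 exactly when $h+\gamma>1$. Most edges may therefore leave the class, provided the remaining ones connect it well. At a finite class share $\pi=1/(1+\rho)$, the constant score can be beaten exactly when

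$$\frac{h-\pi}{1-\pi}>1-\gamma .$$

The left side is a class-wise form of adjusted homophily (Platonov et al., 2023). The theorem identifies the quantity it must exceed.

**Discussion:** The loss (2) has one hyperparameter. By Proposition 4.5, choosing $\nu$ too small by a factor $C$ multiplies the bound by $C$, so conservative estimates of the class parameters suffice.

Connectivity can also be measured as in Allen-Zhu et al. (2013), by the gap $\lambda$ of the random walk on the induced subgraph. With $\nu=\lambda/(h\tau)$, the expected risk is then at most $(1-h)(4+1/\lambda)$. The proof is in Appendix A.

## 5 LCP Algorithm

Log-Contrastive Pseudo-labeling (LCP) has two blocks. One fits a similarity matrix without labels. The other pseudo-labels the nodes that are similar to a labeled node. The proofs are in Appendix B.

### 5.1 Pseudo-labeling

Given $u\sim\pi_S$ and a threshold $t$, let $\hat S_t=\{v:Y^\nu_{uv}>t\}$, where $\nu=\gamma/(h\tau)$.

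**Corollary 5.1.** For every $S\in\mathcal F(G)$:

1. $\mathbb E\,\mathrm{vol}(\hat S_{1/2}\triangle S)\le4\kappa\,\mathrm{vol}(S)$.
2. If $\kappa<1$ and $t=(1-\kappa)/4$, then $\mathbb E\,\mathrm{F1}(\hat S_t,S)\ge(1-\kappa)^3/18$.

Moreover, let $S_1,\dots,S_k$ partition $V$. Give each class one label and its own parameters, with ratios $\kappa_1,\dots,\kappa_k$. Assigning each node to its highest-scoring class misclassifies expected volume at most $2\sum_i\kappa_i\,\mathrm{vol}(S_i)$.

When $h+\gamma\le1$, Proposition 4.6 limits the worst-case F1-score to $2/(2+\rho)$, the score of labeling every node as a member. Hard pseudo-labels thus have the same threshold $h+\gamma=1$.

### 5.2 Edge reweighting in nearly linear time

To avoid storing an $N\times N$ matrix, we represent the similarities by a graph filter. Its parameters $z=(\omega,\theta)$ are symmetric edge weights $\omega_{uv}$ and node biases $\theta_v$. With the softplus function $\varphi(x)=\beta^{-1}\log(1+e^{\beta x})$ and the entrywise product $\circ$, set

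$$H(z)=D^{-1/2}(A\circ\omega)D^{-1/2}-\mathrm{diag}(\theta),\qquad Y(z)=\nu^{-1}D^{-1/2}\varphi(H(z))D^{-1/2}. \tag{3}$$

LCP adjusts $\theta_v$ toward $Y_{vv}=1$ and $\omega_{uv}$ toward $\omega_{uv}Y_{uv}=1$. Edges that the embedding explains poorly receive more weight.

Convergence on average would not be enough, because a rare class could lie entirely in the unconverged part of the graph. We prove approximate stationarity at every node and every edge.

**Theorem 5.2.** Scale $A$ so that its nonzero entries are at least 1, and let $\eta\in(0,1]$. Algorithm 1 uses

$$|E|\cdot\mathrm{poly}\big(\log\mathrm{vol}(V),\,1/h,\,1/\gamma,\,1/\eta\big)$$

real arithmetic operations to fit a filter and to compute a score $\psi_u$ from a labeled node $u$. With probability at least $1-1/N$ over the fitting, simultaneously for all $S\in\mathcal F(G)$,

$$\mathbb E_{u\sim\pi_S}R(\psi_u,S)\le\kappa+\eta .$$

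On this event, Corollary 5.1 holds for these scores with $\kappa+\eta$ in place of $\kappa$.

## 6 Conclusion and Future Works

Homophily and connectivity determine the worst-case error on a rare class exactly. One label attains that error, and a learned graph filter approaches it in nearly linear time.

The results are theoretical. We have run no experiments, and the polynomial factor in Theorem 5.2 is large. Informative node features can lower the risk, and an exact formula that includes them remains open. It is also open whether the optimal risk can be reached in time nearly linear in the volume of the class alone.

# Appendix

## A Proofs and details of Section 4

**Proof of Proposition 4.4.** Let $\chi=\mathbf 1_S$. For $t\ge0$, define

$$Y^{(t)}_{uv}=\frac{Y_{uv}+t\chi_u\chi_v}{\sqrt{(1+t\chi_u)(1+t\chi_v)}} .$$

This matrix is positive semidefinite and has unit diagonal. Its derivative at $t=0$ is $\chi_u\chi_v-\frac12(\chi_u+\chi_v)Y_{uv}$. Since $Y$ minimizes $\mathcal L_\nu$ and is positive on edges,

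$$0\le\sum_{u,v}\Big(-\frac{A_{uv}}{Y_{uv}}+\nu d_ud_vY_{uv}\Big)\Big(\chi_u\chi_v-\frac{\chi_u+\chi_v}2Y_{uv}\Big).$$

Expand the product and use $\sum_{u,v}A_{uv}(\chi_u+\chi_v)/2=\mathrm{vol}(S)$. ∎

**Proof of Proposition 4.5.** Write $Y=Y^\nu$ and define

$$y=\mathbb E_{\mu_S}Y_{uv},\qquad c=\mathbb E_{\pi_S\otimes\pi_S}Y_{uv},\qquad b=\frac1{\mathrm{vol}(S)^2}\sum_{u\in S,\,v\in V}d_ud_vY_{uv}^2. \tag{4}$$

Expanding the square in the risk gives

$$\mathbb E_{u\sim\pi_S}R(Y_{u\cdot},S)=1-2c+b. \tag{5}$$

Put $\gamma'=\nu h\,\mathrm{vol}(S)\le\gamma$. Multiply Proposition 4.4 by $h/\mathrm{vol}(S)$ and use $h(S)\ge h$ to get

$$h^2\,\mathbb E_{\mu_S}[1/Y_{uv}]\le h+\gamma'(c-b).$$

Since $h^2/x\ge2h-x$ for $x>0$,

$$h-y\le\gamma'(c-b). \tag{6}$$

Write $Y_{uv}=\langle f_u,f_v\rangle$ with unit vectors $f_v$. Applying (1) to each coordinate of $f$ and summing gives

$$\gamma'(1-c)\le1-y. \tag{7}$$

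By (6) and (7),

$$\gamma'(1-2c+b)=\gamma'(1-c)-\gamma'(c-b)\le(1-y)-(h-y)=1-h. \qquad∎$$

**The induced-subgraph gap.** Let $\pi^{\rm in}$ be the marginal of $\mu_S$, and let $\bar f=\mathbb E_{\pi^{\rm in}}f$. By the definition of $\lambda$, we have $\mathbb E_{\pi^{\rm in}}\|f-\bar f\|^2\le(1-y)/\lambda$. The measure $\pi_S-h(S)\pi^{\rm in}$ is nonnegative and has mass at most $1-h$. Hence

$$1-c=\mathrm{Var}_{\pi_S}f\le\mathbb E_{\pi_S}\|f-\bar f\|^2\le\frac{1-y}{\lambda}+4(1-h).$$

Inequality (6) holds for every $\nu$. Using it with $\gamma'=\lambda$ gives $1-2c+b\le(1-h)(4+1/\lambda)$. ∎

**Proof of Proposition 4.6.**

*The graph.* Note that $0<p<1$. Let $P$ be the Bernoulli($p$) law and let $n\ge2$. On $\{0,1\}^n$ put

$$A_{xx'}=\prod_{j=1}^nP(x_j)\big[(1-\gamma)\mathbf 1\{x_j=x'_j\}+\gamma P(x'_j)\big].$$

Then $d_x=\prod_jP(x_j)$, and a random walk resamples each coordinate with probability $\gamma$.

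The class $S_i=\{x:x_i=1\}$ has volume $p$ and homophily $1-\gamma(1-p)\ge h$. Conditional on staying in $S_i$, the other coordinates perform the same product walk, whose second eigenvalue is $1-\gamma$. Hence $\gamma(S_i)=\gamma$.

If $p(1+\rho)>1$, add one node whose only edge is a loop of weight $p(1+\rho)-1$. Now every $S_i$ belongs to $\mathcal F(G)$. Choose $i$ uniformly.

*The posterior.* We may draw all $m_0$ negative labels from the cube, since the learner can simulate the original sample from these. Let $I$ be the set of coordinates that agree with all labels. The likelihood is the same for all indices in $I$ and is zero for the others. The posterior is therefore uniform on $I$.

Moreover, $|I|-1$ is binomial with parameters $n-1$ and $q=p^{m_1}(1-p)^{m_0}$. It follows that $\mathbb E[1/|I|]\le1/(nq)$.

*The risk.* On the cube, the optimal score is the posterior mean $\bar x=|I|^{-1}\sum_{j\in I}x_j$. Under the probability measure $d$, it has mean $p$ and variance $p(1-p)/|I|$. The posterior risk is thus at least

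$$\frac1p\sum_xd_x\,\bar x(1-\bar x)=(1-p)\Big(1-\frac1{|I|}\Big).$$

*The F1-score.* Suppose the part of $\hat S$ in the cube has volume $t\le1$. By Cauchy–Schwarz, the posterior mean of $\mathrm{vol}(\hat S\cap S)$ is at most $pt+\sqrt{p/|I|}$. The posterior mean of the F1-score is then at most

$$\frac{2pt}{p+t}+\frac{2}{\sqrt{p|I|}}\le\frac{2p}{1+p}+\frac2{\sqrt{p|I|}} .$$

Take expectations and let $n$ be large. ∎

**Proof of Theorem 4.7.** Proposition 4.5 gives risk at most $\kappa$. The constant score $1/(1+\rho)$ has risk $\rho/(1+\rho)$. For $h<1$, Proposition 4.6 matches the smaller of these two values. For $h=1$, that value is zero. ∎

**Proof of Proposition 4.8.** Let $V=\{1,\dots,q\}^n$, where $q\to\infty$ and $hq$ is an integer. Let $A$ be the transition matrix that resamples one uniformly chosen coordinate. Take $S=C_1\times\dots\times C_n$, where the $C_j$ are independent uniform subsets of size $hq$.

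Then $h(S)=h$ and $|S|=h^nN$. The induced walk resamples one coordinate within its $C_j$, so $\gamma(S)=1/n$.

For each $j$, tell the learner which $j$-th coordinates of the labeled nodes belong to $C_j$. This concerns $o(q)$ symbols, because $N^\gamma=q$. Since $|S|$ is fixed, all classes consistent with this information have the same likelihood. The $C_j$ therefore remain independent and uniform subject to the revealed memberships.

A fraction $1-o(1)$ of the nodes contain no revealed symbol. Each of them lies in $S$ with posterior probability $h^n+o(1)$. The posterior risk is therefore at least $h^{-n}\cdot h^n(1-h^n)-o(1)$. Finally, $h^n\le e^{-\kappa}$ and $1-e^{-\kappa}\ge(1-e^{-1})\min\{1,\kappa\}$. ∎

## B LCP Algorithm Details

### B.1 Pseudo-labels

**Proof of Corollary 5.1.** At threshold $1/2$, every misclassified node has squared error at least $1/4$. This proves part 1.

For part 2, let $\mathrm{TP}=\mathrm{vol}(\hat S_t\cap S)/\tau$ and $\mathrm{FP}=\mathrm{vol}(\hat S_t\setminus S)/\tau$. Then

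$$R\ge(1-t)^2(1-\mathrm{TP})+t^2\mathrm{FP}\ge1-2t-\mathrm{TP}+t^2\mathrm{FP}.$$

Hence $\mathbb E[\mathrm{TP}-t^2\mathrm{FP}]\ge(1-\kappa)/2$. Whenever $\mathrm{TP}>t^2\mathrm{FP}$, we have $\mathrm{FP}\le t^{-2}$. So in all cases

$$\mathrm{F1}=\frac{2\,\mathrm{TP}}{1+\mathrm{TP}+\mathrm{FP}}\ge\frac{2(\mathrm{TP}-t^2\mathrm{FP})}{2+t^{-2}}.$$

Taking expectations proves part 2.

Finally, if $v\in S_i$ is assigned to $j\ne i$, then $\psi_j(v)\ge\psi_i(v)$. This forces $(1-\psi_i(v))^2+\psi_j(v)^2\ge1/2$. Multiply by $d_v$, sum over the misclassified nodes, and apply Proposition 4.5 to each class. ∎

### B.2 The algorithm

Assume $\mathcal F(G)\neq\emptyset$, so $\tau\ge1$. Set $\nu=\gamma/(h\tau)$ and

$$\delta=\Big\lceil\frac{100}{\eta\gamma h^2}\Big\rceil^{-1},\qquad\beta=\frac{12}\delta\log\frac\tau\delta,\qquad J=\Big\lceil6\log_2\frac{\mathrm{vol}(V)}\delta\Big\rceil,$$

$$\xi=\frac{\delta^2}{6J},\qquad s=\Big\lceil\frac{9\beta}\xi\Big\rceil^{-1},\qquad T=\frac{80}{\delta s}.$$

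Note that $\delta\le\nu\tau\le1/\delta$.

Nodes of degree above $\tau$ belong to no class in $\mathcal F(G)$. Give them score zero and delete them, keeping the original values of $d_v$ for the other nodes. Then $P_{vu}=A_{vu}/d_v$ is substochastic.

The parameters range over the box $\omega_{uv}\in[1,1/\delta]$, $\theta_v\in[-10/\delta,10/\delta]$. In this box, $\|H(z)\|\le11/\delta$. With $\Phi(x)=\int_{-\infty}^x\varphi$, define

$$\mathcal P(z)=\nu^{-1}\operatorname{tr}\Phi(H(z))+\sum_vd_v\theta_v-\sum_{u,v}A_{uv}\log\omega_{uv}.$$

This potential is convex, since $\Phi$ is convex and $H$ is linear. Its partial derivatives are $w_ig_i$, as follows.

| Coordinate $i$ | Weight $w_i$ | Normalized derivative $g_i$ |
|---|---|---|
| node $v$ | $d_v$ | $1-Y_{vv}$ |
| edge $\{u,v\}$ | $2A_{uv}$, or $A_{vv}$ for a loop | $Y_{uv}-1/\omega_{uv}$ |

All weights $w_i$ are at least 1.

**Algorithm 1** (LCP).

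1. Start from $\omega\equiv1$, $\theta\equiv0$.
2. For $j=0,\dots,J-1$, put $\vartheta_j=3j\xi$ and call the current point $z_0$.
   - For $t=0,\dots,T-1$, compute estimates $\tilde g$ of $g(z_t)$ by Lemma B.5. Obtain $z_{t+1}$ by moving every coordinate with $|\tilde g_i|>\vartheta_j+2\xi$ by $-s\,\mathrm{sign}(\tilde g_i)$, unless that move leaves the box.
   - Make a uniformly chosen one of $z_0,\dots,z_{T-1}$ the current point.
3. Given a labeled node $u$, return row $u$ of $Y(z)$, computed by Lemma B.5.

All iterates and all endpoints of the box lie on the grid $s\mathbb Z$. Below, $z$ denotes such a grid point and $Y=Y(z)$.

### B.3 Analysis

A *step* from $z$ is a vector $\Delta$ with entries in $\{0,\pm s\}$ such that $z+\Delta$ is in the box. For parameter vectors, write $\langle g,\Delta\rangle=\sum_iw_ig_i\Delta_i$ and $\|\Delta\|=\sum_iw_i|\Delta_i|$.

The *residual* $r_i\ge0$ is the maximum of $-g_i\Delta_i/s$ over steps. For $\vartheta\ge0$, put

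$$B_\vartheta(z)=\sum_iw_i(r_i-\vartheta)_+=\frac1s\max_{\text{steps }\Delta}\big\{-\langle g,\Delta\rangle-\vartheta\|\Delta\|\big\}.$$

Write $Y_{uv}=\langle f_u,f_v\rangle$, where $f_v=(\nu d_v)^{-1/2}\varphi(H)^{1/2}e_v$. Call $v$ *heavy* if $Y_{vv}>4$, and let $M=\sum_{v\text{ heavy}}d_vY_{vv}$.

The first lemma replaces Proposition 4.4.

**Lemma B.1.** For every set $S$ of retained nodes and every retained node $v$,

$$\sum_{u,u'\in S}A_{uu'}\omega_{uu'}\le\sum_{u\in S}d_u\theta_u+\nu\sum_{u,u'\in S}d_ud_{u'}Y_{uu'}, \tag{8}$$

$$\theta_vY_{vv}+\nu\sum_ud_uY_{uv}^2\le\sum_uP_{vu}\omega_{uv}Y_{uv}+\delta(Y_{vv}+1). \tag{9}$$

*Proof.* Inequality (8) is $H\preceq\varphi(H)$ evaluated at $D^{1/2}\mathbf 1_S$.

For (9), we claim that for $|x|\le11/\delta$,

$$\varphi(x)^2-x\varphi(x)=\varphi(x)\varphi(-x)\le\delta\varphi(x)+\delta\nu .$$

If $x\ge-\delta/2$, then $\varphi(-x)\le\delta$. Otherwise, $\varphi(x)\le e^{-\beta\delta/2}/\beta$ and $\varphi(-x)\le12/\delta$, so the product is at most $(\delta/\tau)^6\le\delta\nu$.

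Apply this inequality to $H$, take the $(v,v)$ entry, and divide by $\nu d_v$. Using (3) and $d_v\ge1$ gives (9). ∎

The next lemma controls nodes whose embeddings are too long.

**Lemma B.2.** If $\theta_v=10/\delta$, then

$$\|f_v\|\le\frac12+\frac14\sum_{u\text{ heavy}}P_{vu}\|f_u\|. \tag{10}$$

Consequently, $M\le3B_\vartheta(z)$ for every $\vartheta\le1$.

*Proof.* For (10), we may assume $\|f_v\|>1/2$. Then (9) and Cauchy–Schwarz give

$$(10-5\delta^2)\|f_v\|\le\sum_uP_{vu}\|f_u\|.$$

Nodes that are not heavy contribute at most 2 to the right side. This proves (10).

If such a node $v$ is itself heavy, (10) implies $\|f_v\|\le\frac13\sum_{u\text{ heavy}}P_{vu}\|f_u\|$. Square this, apply Jensen's inequality, and sum with weights $d_v$. The heavy nodes with $\theta_v=10/\delta$ then contribute at most $M/9$ to $M$.

Every other heavy node can increase its bias, so $r_v-\vartheta\ge Y_{vv}-2\ge Y_{vv}/2$. Hence $B_\vartheta\ge4M/9$. ∎

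**Lemma B.3.** If all residuals are at most $\delta^2$, then for every $S\in\mathcal F(G)$,

$$\mathbb E_{u\sim\pi_S}R(Y_{u\cdot},S)\le\kappa+16\delta/\gamma .$$

*Proof.* Since $B_1=0$, Lemma B.2 shows that no node is heavy.

No bias lies on the boundary. If $\theta_v=10/\delta$, then (10) gives $Y_{vv}\le1/4$, so $r_v\ge3/4$. If $\theta_v=-10/\delta$, then $\nu d_vY_{vv}\ge H_{vv}\ge10/\delta$. Since $\nu d_v\le1/\delta$, the node would be heavy. Thus $|Y_{vv}-1|\le\delta^2$ for every $v$, and all entries satisfy $|Y_{uv}|\le1+\delta^2$.

Every edge satisfies

$$\omega_{uv}Y_{uv}\le1+\delta,\qquad h^2\omega_{uv}\ge2h-Y_{uv}-\delta^2. \tag{11}$$

The first inequality is immediate if $\omega_{uv}=1$. Otherwise the residual bound gives $Y_{uv}\le1/\omega_{uv}+\delta^2$, which implies it. The second is immediate if $\omega_{uv}=1/\delta$, because $h^2/\delta\ge100$. Otherwise $Y_{uv}\ge1/\omega_{uv}-\delta^2$, and we use $h^2\omega_{uv}+1/\omega_{uv}\ge2h$.

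By (9) and (11),

$$\theta_v\le1+14\delta-\nu\sum_ud_uY_{uv}^2 .$$

Insert this into (8) and multiply by $h/\tau$. In the notation of (4),

$$h^2\,\mathbb E_{\mu_S}\omega_{uv}\le h+14\delta+\gamma(c-b).$$

The second inequality of (11) now gives $h-y\le\gamma(c-b)+15\delta$. Applying (1) to the vectors $f_v$ gives $\gamma(1-c)\le1-y+2\delta^2$. Therefore $\gamma(1-2c+b)\le1-h+16\delta$, and (5) completes the proof. ∎

**Lemma B.4.** Every step satisfies

$$\mathcal P(z+\Delta)\le\mathcal P(z)+\langle g,\Delta\rangle+\xi(\|\Delta\|+sM).$$

*Proof.* Put $H=H(z)$ and $K=H(\Delta)$. Then $\beta\|K\|\le2\beta s\le1$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric $X,X'$. Apply it on every exterior power and use $\det(I+Z)=\sum_k\operatorname{tr}\wedge^kZ$. This gives

$$\det(I+e^{\beta(H+K)})\le\det(I+e^{\beta H}e^{\beta K})=\det(I+e^{\beta H})\det\big(I+\varphi'(H)(e^{\beta K}-I)\big).$$

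Since $0\prec\varphi'(H)\prec I$, the matrix $\varphi'(H)(e^{\beta K}-I)$ is similar to a symmetric matrix with eigenvalues above $-1$. Take logarithms, and use $\log(1+x)\le x$ and $e^{\beta K}-I\preceq\beta K+\beta^2K^2$. We obtain

$$\operatorname{tr}\varphi(H+K)\le\operatorname{tr}\varphi(H)+\operatorname{tr}[\varphi'(H)(K+\beta K^2)].$$

Replace $H$ by $H-tI$ and integrate over $t\ge0$:

$$\operatorname{tr}\Phi(H+K)\le\operatorname{tr}\Phi(H)+\operatorname{tr}[\varphi(H)(K+\beta K^2)].$$

The quadratic term satisfies

$$\begin{aligned}\nu^{-1}\operatorname{tr}[\varphi(H)K^2]&=\sum_vd_v\Big\|\sum_uP_{vu}\Delta_{uv}f_u-\Delta_vf_v\Big\|^2\\&\le2\sum_{u,v}A_{uv}\Delta_{uv}^2Y_{uu}+2\sum_vd_v\Delta_v^2Y_{vv}\\&\le8s\|\Delta\|+4s^2M.\end{aligned}$$

The logarithmic terms of $\mathcal P$ have Taylor remainder at most $s\|\Delta\|/2$, since $\omega\ge1$. The total remainder is at most $9\beta s(\|\Delta\|+sM)$, and $9\beta s\le\xi$. ∎

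**Lemma B.5.** Each of the following takes $|E|\cdot\mathrm{poly}(\log\mathrm{vol}(V),1/\delta)$ operations.

1. Computing $\tilde g$ such that, with probability at least $1-1/(2NJT)$, every step satisfies

$$|\langle\tilde g-g,\Delta\rangle|\le\xi(\|\Delta\|+sM). \tag{12}$$

2. Given $u$, computing $\psi_u$ with $\sum_vd_v(\psi_u(v)-Y_{uv})^2\le\delta^4$.

*Proof.* In the strip $|\operatorname{Im}x|\le\pi/(2\beta)$ we have $\operatorname{Re}e^{\beta x}\ge0$. Hence $\operatorname{Re}\varphi>0$ there, and $\sqrt\varphi$ is analytic.

We use the following standard bound (Trefethen, 2013, Theorem 8.2). Suppose a function is analytic and bounded by $C$ in the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. Then its degree-$k$ Chebyshev interpolant has error at most $4C\varrho^{-k}/(\varrho-1)$ on $[-1,1]$.

After rescaling $[-11/\delta,11/\delta]$, this applies with $\varrho=1+\Theta(\delta/\beta)$ and $C=O(\delta^{-1/2})$. It gives a polynomial $Q$ of degree $O((\beta/\delta)\log(\beta\tau/\xi))$ with $|Q-\sqrt\varphi|\le(\xi/\tau)^3$ on that interval. Applying $Q(H)$ to a vector costs $O(|E|\deg Q)$ operations.

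Since $\|Q(H)^2-\varphi(H)\|\le\nu\delta^2$, using $Q(H)^2$ in (3) proves part 2.

For part 1, the vectors $\tilde f_v=(\nu d_v)^{-1/2}Q(H)e_v$ satisfy $\|\tilde f_v-f_v\|\le\xi^2$. Project them with a fresh Gaussian matrix to dimension $O(\xi^{-2}\log(NJT))$. This needs one application of $Q(H)$ per dimension.

By the Johnson–Lindenstrauss lemma, with the stated probability all squared norms $\|\tilde f_u\pm\tilde f_v\|^2$ are preserved within a factor $1\pm\xi/20$. By polarization, the projected inner products $\tilde Y_{uv}$ satisfy

$$|\tilde Y_{uv}-Y_{uv}|\le\frac\xi9(1+Y_{uu}+Y_{vv}).$$

Compute these on the edges and the diagonal, and use them to define $\tilde g$. Separating the heavy endpoints bounds the left side of (12) by $\xi\|\Delta\|+\frac49\xi sM$. ∎

**Proof of Theorem 5.2.** There are $JT$ rounds, so Lemma B.5 gives the running time. For the analysis, replace any estimate violating (12) by the exact value. This changes the run with probability at most $1/(2N)$.

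*One round.* In phase $j$, the chosen step $\Delta$ maximizes $-\langle\tilde g,\Delta\rangle-(\vartheta_j+2\xi)\|\Delta\|$. Let $\Delta^*$ attain the maximum in the definition of $B_{\vartheta_{j+1}}(z)$. Lemma B.4 and two applications of (12) give

$$\begin{aligned}\mathcal P(z)-\mathcal P(z+\Delta)&\ge-\langle\tilde g,\Delta\rangle-2\xi\|\Delta\|-2\xi sM\\&\ge\vartheta_j\|\Delta\|-\langle\tilde g,\Delta^*\rangle-(\vartheta_j+2\xi)\|\Delta^*\|-2\xi sM\\&\ge\vartheta_j\|\Delta\|+sB_{\vartheta_{j+1}}(z)-3\xi sM\\&\ge\vartheta_j\|\Delta\|+\tfrac s2B_{\vartheta_{j+1}}(z).\end{aligned}$$

The last line uses Lemma B.2 and $\xi\le1/18$.

*One phase.* Summing over the phase gives

$$\mathcal P(z_0)-\mathcal P(z_T)\ge\vartheta_j\|z_T-z_0\|+\frac s2\sum_{t<T}B_{\vartheta_{j+1}}(z_t).$$

On the other hand, $\mathcal P$ is convex and the sides of the box have length at most $20/\delta$. Hence

$$\mathcal P(z_0)-\mathcal P(z_T)\le\sum_iw_ir_i(z_0)\,|z_{T,i}-z_{0,i}|\le\vartheta_j\|z_T-z_0\|+\frac{20}\delta B_{\vartheta_j}(z_0).$$

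The movement terms cancel. By the choice of $T$,

$$\frac1T\sum_{t<T}B_{\vartheta_{j+1}}(z_t)\le\frac12B_{\vartheta_j}(z_0).$$

*All phases.* Throughout the box, $|Y_{uv}|\le12\tau/\delta^2$. Also $\sum_iw_i\le2\,\mathrm{vol}(V)$. So initially $B_0\le26\,\mathrm{vol}(V)^2/\delta^2$, and the final point satisfies

$$\mathbb E\,B_{\vartheta_J}\le2^{-J}\cdot\frac{26\,\mathrm{vol}(V)^2}{\delta^2}\le\frac{26\,\delta^4}{\mathrm{vol}(V)^4}.$$

By Markov's inequality, $B_{\vartheta_J}\le\delta^2/2$ with probability at least $1-1/(2N)$. Since $\vartheta_J=\delta^2/2$ and every $w_i\ge1$, all residuals are then at most $\delta^2$.

Lemma B.3 now gives expected risk at most $\kappa+\eta/2$ for all $S\in\mathcal F(G)$ at once. By part 2 of Lemma B.5 and the triangle inequality, replacing $Y_{u\cdot}$ by $\psi_u$ changes the square root of the expected risk by at most $\delta^2$. Since $\kappa\le1/\gamma$, this adds at most $\eta/2$ to the risk. ∎
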